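# Counting arrays: The approximability of the Best Regulator Set problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Minreg algorithm chooses $k$ regulators so that each gene is well predicted by at most $d$ of them. Its guarantee requires a nearly submodular objective. Here we study what can be guaranteed without this requirement, for the mutual information score on $m$ arrays, with $d$ and the number of expression levels fixed. We show that a greedy algorithm which adds whole parent sets is an $O(m)$-approximation on every dataset, whatever the numbers of genes, candidates and regulators. For $d\ge3$ this is optimal under the Gap Exponential Time Hypothesis: no polynomial-time algorithm has ratio $o(m)$, even on binary data that $k$ regulators explain exactly. Assuming only $\mathrm P\ne\mathrm{NP}$, we exclude ratio $m^{1-\eta}$ for $d\ge3$ and every $\eta>0$.

**Keywords:** gene networks; mutual information; approximation algorithms; hardness of approximation.

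## INTRODUCTION

Expression datasets typically contain many genes and comparatively few arrays. Pe'er *et al.* (2002) proposed to summarize such data by a small set of active regulators, from which each gene draws a few parents. They called the resulting optimization problem *Best Regulator Set*, and gave an approximation ratio of $\alpha+1$ when the objective is $\alpha$-modular. This means that enlarging the regulator set never raises the marginal value of a candidate by more than a factor $\alpha$.

Combinatorial regulation can violate this condition for every $\alpha$. Four arrays suffice: if a gene is the exclusive-or of two independent unbiased regulators, neither is useful alone, yet together they determine it. Accordingly, we ask how well the problem can be approximated on *arbitrary* data. If the score is treated as an oracle, an elementary argument gives ratio $O(k^{d-1})$. We use instead the fact that the score is the mutual information of an empirical distribution on $m$ arrays.

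We obtain three results, all for fixed indegree $d$ and a fixed number of expression levels. First, a small change to the greedy step gives ratio
$$O\big(\min\{k^{d-1},\ m,\ T\ln T\}\big),\qquad T=\max\{e,\ m/\ln k\}.$$
In particular, the ratio is constant when $m=O(\log k)$. Second, once $k$ is a sufficiently large multiple of $m\log m$, ratio $O(m)$ can be attained gene by gene, by regulators chosen without looking at the regulated genes.

Finally, we prove that for $d\ge3$, which includes the indegree used by Pe'er *et al.*, ratio $o(m)$ is impossible under the Gap Exponential Time Hypothesis (Gap-ETH). Thus, under this hypothesis and as a function of $m$, no efficient algorithm improves on the order of the blind selection. Assuming $\mathrm P\neq\mathrm{NP}$, we obtain a lower bound $\Omega(T)$ with polylogarithmically many arrays. Somewhat weaker bounds for $d=2$ follow from the recently announced Unique Games Theorem.

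## REGULATION MODEL

### Local score

A *profile* is a function from the set of arrays $[m]$ to a set of $q$ expression levels. We regard profiles as random variables under the uniform measure $\mu$ on $[m]$. A *parent set* is a nonempty set $P$ of at most $d$ candidate regulators. Its score for a gene $X$ is the mutual information $I(X;P)$, in natural units.

### Formal problem definition

**PROBLEM 1.** Best Regulator Set (Pe'er *et al.*, 2002). *Given the profiles of a set $\mathcal X$ of $n$ genes and a set $\mathcal C$ of candidates, and an integer $k$, find $R\subseteq\mathcal C$ with $|R|\le k$ that maximizes*
$$F(R)=\sum_{X\in\mathcal X}\ \max_{P\subseteq R,\ |P|\le d} I(X;P).$$

We denote the optimum by OPT. An algorithm has *ratio* $\rho$ if its output satisfies $F(R)\ge \mathrm{OPT}/\rho$. All algorithms are deterministic. The integers $d,q\ge2$ are fixed, and implicit constants may depend on them. We assume $k\ge d$, since smaller budgets can be searched exhaustively. Different genes may have the same profile.

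## APPROXIMATION ALGORITHM

We first describe the algorithm. We then show that a short list of parent sets preserves a fraction of the score of every possible gene, and deduce the approximation bounds.

### Greedy algorithm

For a family $\mathcal S$ of parent sets, put
$$G(\mathcal S)=\sum_{X\in\mathcal X}\max_{P\in\mathcal S}I(X;P),\qquad G(\emptyset)=0.$$
The algorithm in Figure 1 maximizes $G$ greedily.

```
set S = ∅, K = ⌊k/d⌋
repeat K times
    add to S a parent set P that maximizes G(S ∪ {P})
return R = the union of the members of S
```

**Fig. 1.** Greedy selection of whole parent sets.

The running time is polynomial. There are at most $|\mathcal C|^d$ parent sets, and comparisons can be made exactly because $e^{mG(\mathcal S)}$ is a rational number of polynomial length.

The function $G$ is monotone and submodular, and $F(\bigcup\mathcal S)\ge G(\mathcal S)$. The greedy bound of Nemhauser *et al.* (1978) therefore gives
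$$F(R)\ge(1-1/e)\max_{|\mathcal S|\le K}G(\mathcal S).\tag{1}$$
The work lies in comparing the right side with OPT, because an optimal solution may use about $k^d$ different parent sets.

**THEOREM 1.** *On every dataset, the algorithm of Figure 1 has ratio $O(\min\{k^{d-1},m,T\ln T\})$, where $T=\max\{e,m/\ln k\}$.*

### From information to covariance

A parent set partitions the arrays into at most $q^d$ nonempty *cells*, according to the joint value of its members. For nonempty $A,B\subseteq[m]$, define
$$\Delta(A,B)=\mu(A\cap B)-\mu(A)\mu(B),$$
$$J(A,B)=\mu(A\cap B)\ln\frac{\mu(A\cap B)}{\mu(A)\mu(B)}-\Delta(A,B).$$
The covariances $\Delta(A,B)$ sum to zero over the cells $A$ of $P$ and the level sets $B$ of $X$. Hence
$$I(X;P)=\sum_{A,B}J(A,B).\tag{2}$$
Taylor's formula in the variable $\Delta=\Delta(A,B)$ gives
$$J(A,B)=\Delta^2\int_0^1\frac{(1-s)\,ds}{\mu(A)\mu(B)+s\Delta}\ \ge 0.\tag{3}$$

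For rare events, $J$ is not uniformly comparable to a quadratic function of $\Delta$. We therefore compare only cells of similar size. The *class* of $A$ is $\lfloor\log_2|A|\rfloor$, and there are $L=1+\lfloor\log_2m\rfloor$ classes.

**LEMMA 1.** *If $A$ and $A'$ have the same class and $\Delta(A,B)\ne0$, then*
$$J(A',B)\ge\frac18\min\left\{1,\frac{\Delta(A',B)^2}{\Delta(A,B)^2}\right\}J(A,B).$$

*Proof.* Let the class be $h$. Put $w=2^h\mu(B)/m$ and
$$g(y)=y\int_0^1\frac{(1-s)\,ds}{w+s\sqrt y}.$$
We claim that every set $A$ of this class satisfies
$$\tfrac12 g(\Delta^2)\le J(A,B)\le4g(\Delta^2).\tag{4}$$
Write $v=\mu(A)\mu(B)$, so that $w\le v<2w$. The lower bound follows from (3) and $v+s\Delta\le2(w+s|\Delta|)$.

If $\Delta\ge0$, then (3) gives $J\le g(\Delta^2)$. If $\Delta<0$, then $|\Delta|\le v$. In this case $v+s\Delta\ge(1-s)v$ gives $J\le\Delta^2/v$, while $w+s|\Delta|\le2v$ gives $g(\Delta^2)\ge\Delta^2/(4v)$. This proves (4).

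The function $g$ is nondecreasing and $g(y)/y$ is nonincreasing. Thus $g(y')\ge\min\{1,y'/y\}g(y)$. Combining this with (4) for $A$ and $A'$ proves the lemma. ∎

### A panel for all genes

We need a *volumetric spanner* (Hazan and Karnin, 2016). The following local search construction is due to Bhaskara *et al.* (2023), and we include its short proof.

**LEMMA 2.** *Given a nonempty set $W\subseteq\{0,1\}^D\setminus\{0\}$, one can find in polynomial time a list $w_1,\dots,w_s\in W$, with $s\le3D$ and repetitions allowed, such that every linear functional $f$ satisfies*
$$f(w)^2\le\sum_j f(w_j)^2\qquad\text{for all }w\in W.$$

*Proof.* By deleting redundant coordinates, assume that $W$ spans $\mathbb R^r$, with $r\le D$. Start with three copies of a basis drawn from $W$, and let $S=\sum_jw_jw_j^\top$.

If some $w\in W$ has $w^\top S^{-1}w>1$, append it. This multiplies $\det S$ by more than 2. For the new $S$, the $3r+1$ numbers $w_j^\top S^{-1}w_j$ sum to $r$, so one is below $1/3$. Delete that vector, which multiplies the determinant by more than $2/3$.

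The determinant always lies between $1$ and $(3r)^r$, so this process stops after polynomially many exchanges. At that point Cauchy–Schwarz gives
$$(x^\top w)^2\le(w^\top S^{-1}w)(x^\top Sx)\le\sum_j(x^\top w_j)^2$$
for all $x\in\mathbb R^r$ and $w\in W$. ∎

We apply this lemma after a polynomial lifting, following the method of Barvinok (2014) for approximating convex bodies. Let $I^*(X)$ be the best score of $X$ over *all* parent sets in $\mathcal C$.

**THEOREM 2.** *For every integer $1\le p\le m$ there is a family $\mathcal S_p$ of at most $3L(em/p)^p$ parent sets such that every $q$-valued profile $X$ satisfies*
$$\max_{P\in\mathcal S_p}I(X;P)\ge\frac{p}{66\,q^{d+1}m}\,I^*(X).$$
*It can be computed from the candidates' profiles alone, in time polynomial in their total size and in $(em/p)^p$.*

*Proof.* Represent each cell $A$ of each parent set by the vector
$$w_A=\big(\mathbf 1[U\subseteq A]\big)_{U\subseteq[m],\ 1\le|U|\le p}.$$
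Its dimension is $D\le(em/p)^p$. Apply Lemma 2 separately to each nonempty class of cells. For each selected cell, put into $\mathcal S_p$ one parent set that has this cell.

Suppose $I^*(X)>0$. By (2), some cell $A$ and some level set $B$ of $X$ satisfy
$$J(A,B)\ge I^*(X)/q^{d+1}.\tag{5}$$
Since
$$\Delta(A,B)=\frac1m\sum_{i\in A}\big(\mathbf 1_B(i)-\mu(B)\big),$$
the power $\Delta(A,B)^p$ is, for fixed $B$, a linear functional of $w_A$. The cells $A_j$ selected from the class of $A$ therefore satisfy
$$\Delta(A,B)^{2p}\le\sum_j\Delta(A_j,B)^{2p}.\tag{6}$$
For some $j$, it follows that
$$\frac{\Delta(A_j,B)^2}{\Delta(A,B)^2}\ge(3D)^{-1/p}\ge\frac p{3em}.$$
Lemma 1 gives $J(A_j,B)\ge pJ(A,B)/(24em)$. By (2) and (3), the parent set chosen for $A_j$ scores at least $J(A_j,B)$. Now use (5) and $24e<66$. ∎

Taking $p=1$ gives at most $9dLm$ regulators that secure an $\Omega(1/m)$ fraction of the best score of every gene, including genes not yet measured on these arrays.

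### Approximation bounds

*Proof of Theorem 1.* By (1), it suffices to exhibit a good family of at most $K=\lfloor k/d\rfloor$ parent sets for each bound.

*The bound $k^{d-1}$.* Assign each gene to its best parent set within an optimal solution. At most $k^d$ sets are used. The $K$ largest contributions account for a fraction at least $K/k^d\ge1/(2dk^{d-1})$ of OPT.

*The bound $m$.* If $K<L$, then $k<dL$, and the first bound is already $O(m)$. Otherwise, use the construction of Theorem 2 with $p=1$, where $D=m$. From the list for each class, choose one cell uniformly at random and retain its parent set.

For $A,B$ as in (5), inequality (6) implies
$$\sum_j\min\{1,\Delta(A_j,B)^2/\Delta(A,B)^2\}\ge1.$$
Lemma 1 then gives $\sum_jJ(A_j,B)\ge J(A,B)/8$. The list has at most $3m$ members, so the expected score of $X$ is at least $I^*(X)/(24q^{d+1}m)$. Summing over the genes shows that some outcome has $G\ge\mathrm{OPT}/(24q^{d+1}m)$.

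*The bound $T\ln T$.* If $k<(3dm)^2$, then $T\ge m/(2\ln(3dm))$, so $m=O(T\ln T)$ and the second bound suffices. It also suffices if $m<12T\ln T$. In the remaining case, set
$$p=\left\lfloor\frac m{12T\ln T}\right\rfloor\ge1.$$
Since $x\ln(em/x)$ increases on $(0,m]$ and $T\ge e$,
$$p\ln\frac{em}p\le\frac{m\ln(12eT\ln T)}{12T\ln T}\le\frac m{2T}\le\frac{\ln k}2.$$
Thus $|\mathcal S_p|\le3L\sqrt k\le3m\sqrt k\le k/d$. Theorem 2 gives the required bound, because $m/p\le24T\ln T$. ∎

## LIMITS OF APPROXIMATION

We now show that the dependence on $m$ cannot be improved. Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) asserts the following for some $\gamma>0$: no $O(2^{\gamma\nu})$-time algorithm distinguishes satisfiable 3-CNF formulas with $\nu$ clauses from those in which every assignment violates at least $\gamma\nu$ clauses. We write QP for deterministic quasi-polynomial time.

Call a dataset *exact* if it is binary and there are at most $k$ candidates such that every gene equals the exclusive-or of $d$ of them on all arrays.

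**THEOREM 3.** *Fix $d\ge3$ and $\eta>0$. Even on exact datasets, no polynomial-time algorithm for Problem 1 has any of the following ratios:*

*(a) $o(m)$, assuming Gap-ETH. This holds even when $k\ge m^2$.*

*(b) $m/(\ln m)^\eta$, assuming $\mathrm{NP}\not\subseteq\mathrm{QP}$.*

*(c) $c_dT$ on datasets with $m=\kappa\lceil\log_2k\rceil^b$, assuming $\mathrm P\ne\mathrm{NP}$. Here $c_d>0$ depends only on $d$, and $b\ge1$ and $\kappa\ge1/c_d$ are any fixed integers. In particular, ratio $m^{1-\eta}$ is NP-hard.*

When $k\ge m^2$ we have $T\ln T=O(m)$, so part (a) also excludes a general guarantee of $o(T\ln T)$.

To reach a gap of order $m$, a correct parent set must carry constant information, while an incorrect one carries only $O(1/m)$. We achieve this in two steps. We first express arbitrary constraints as exact linear relations over $\mathbb F_2$, and then realize those relations on few arrays.

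### Encoding constraints as regulation

A *game* consists of a bipartite multigraph with $M$ edges and no isolated vertices, an alphabet $\Sigma$, and a relation $\pi_e\subseteq\Sigma^2$ for each edge $e=(u,v)$. Its *value* is the largest fraction of these relations satisfied by a labelling of the vertices. In a *translation game*, $\Sigma$ is a vector space over $\mathbb F_2$ and each relation has the form $a+a'=\tau_e$.

Make $\deg(v)$ copies of each vertex $v$, giving $2M$ copies in total. For $i\in[M]$, let $v[i]$ be the copy numbered $i\bmod\deg(v)$. We create $n=M^3$ genes, one for each triple $(e,i,j)$ with $i,j\in[M]$. Genes and candidates are initially vectors over $\mathbb F_2$.

**Indegree $d\ge3$.** Take any game. Introduce independent basis vectors $t_w$ for copies $w$, $t_e$ for edges, $s_{v,a}$ for vertices and labels, and $o_1,\dots,o_{d-3}$. The candidates are

- $y(w,a)=t_w+s_{v,a}$, for each copy $w$ of $v$ and each $a\in\Sigma$;
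- $y(e,a,a')=t_e+s_{u,a}+s_{v,a'}$, for each $e=(u,v)$ and $(a,a')\in\pi_e$;
- $o_1,\dots,o_{d-3}$.

The genes and the budget are
$$x(e,i,j)=t_e+t_{u[i]}+t_{v[j]}+o_1+\dots+o_{d-3},\qquad k=3M+d-3.$$

**Indegree $d=2$.** Take a translation game, and work in the direct sum of $\Sigma$ and the space with basis $(t_w)$. Put
$$y(w,a)=t_w+a,\qquad x(e,i,j)=t_{u[i]}+t_{v[j]}+\tau_e,\qquad k=2M.$$

In both cases $k\le dM$. We say that $R$ *explains* a gene if its vector is in the span of at most $d$ members of $R$.

**LEMMA 3.** *If the game has value at least $\beta$, some set of at most $k$ candidates explains at least $\beta n$ genes. If its value is at most $\delta$, where $\delta>0$, every such set explains at most $(2d+1)\delta^{1/3}n$ genes.*

*Proof.* Given a labelling, select $y(w,a)$ for every copy $w$ of each vertex with label $a$. For $d\ge3$, also select all the $o_i$ and the matching candidate of each satisfied edge. Every gene belonging to a satisfied edge is then a sum of $d$ selected vectors.

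Conversely, let $|R|\le k$, and let $R$ explain a fraction $\phi$ of the genes. Put $\Sigma_w=\{a:y(w,a)\in R\}$. Each candidate contains exactly one basis vector of type $t$ or $o$, while each gene contains $d$ distinct ones. An explained gene is therefore the sum of exactly one candidate for each of these $d$ basis vectors. Comparing the remaining coordinates shows that, if $x(e,i,j)$ is explained, then
$$\pi_e\cap(\Sigma_{u[i]}\times\Sigma_{v[j]})\ne\emptyset.$$

A given copy of a vertex $v$ occurs in a uniformly random gene with probability at most
$$\frac{\deg v}M\cdot\frac{\lceil M/\deg v\rceil}M\le\frac2M.$$
Hence $|\Sigma_{u[i]}|+|\Sigma_{v[j]}|$ has mean at most $2k/M\le2d$. It exceeds $\lambda=\delta^{-1/3}$ with probability at most $2d/\lambda$.

Independently for each vertex $v$, choose a uniform $i_v\in[M]$ and then a uniform label from $\Sigma_{v[i_v]}$, using any label if this set is empty. For a uniform edge $e=(u,v)$, the triple $(e,i_u,i_v)$ is a uniform gene. The expected fraction of satisfied edges is thus at least $(\phi-2d/\lambda)/\lambda^2$. This is at most $\delta$, so $\phi\le(2d+1)\delta^{1/3}$. ∎

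### Constructing the arrays

An array will be a vector $\omega$, on which a gene or candidate with vector $x$ has expression level $\omega\cdot x\in\mathbb F_2$. Every linear relation then holds on every array. To suppress other dependencies we use small-bias sample spaces (Naor and Naor, 1993). For arrays $\omega_1,\dots,\omega_m$, define
$$\operatorname{bias}(z)=\Big|\frac1m\sum_i(-1)^{\omega_i\cdot z}\Big|.$$

The next lemma combines two standard constructions: the derandomized Gilbert–Varshamov argument (see Porat and Rothschild, 2011) and dual BCH codes.

**LEMMA 4.** *Let $Z$ be a set of at least two nonzero vectors, and let $m\ge2$. In time polynomial in $m$ and the description of $Z$, one can find $m$ arrays on which every $z\in Z$ has bias at most $\varepsilon$, with either of the following guarantees:*

*(i) $\varepsilon^2=9\ln(2|Z|)/m$;*

*(ii) $\varepsilon^2=4(\ln|Z|/\ln m)^2/m$, provided $m$ is a power of two.*

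*Proof.* Given rational numbers $c_z$, we can find $\omega$ with
$$\sum_{z\in Z}c_z(-1)^{\omega\cdot z}\le0.\tag{7}$$
Indeed, this sum has mean zero for uniform $\omega$. Its conditional expectations are easily computed, so we can fix the bits of $\omega$ one at a time.

(i) Put $\theta=\sqrt{\ln(2|Z|)/m}$. We may assume $\theta\le1/2$, since otherwise the claim is trivial. Choose a power of two $\sigma\in[\theta/2,\theta]$. Using (7), select the arrays successively so that
$$\sum_{z\in Z}\ \sum_{\pm}\ \prod_i\big(1\pm\sigma(-1)^{\omega_i\cdot z}\big)$$
never increases. Each final product is at most $2|Z|$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain $\operatorname{bias}(z)\le\sigma+\theta^2/\sigma\le3\theta$.

(ii) By (7), for any subset of $Z$ we can find a linear functional that is nonzero on at least half of it. Repeating this on the remaining vectors gives a linear map into $\mathbb F_2^r$, with $r\le1+\log_2|Z|$, that sends no member of $Z$ to zero.

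Embed $\mathbb F_2^r$ linearly in $\mathbb F_m^{\,h}$, where $h=\lceil r/\log_2m\rceil$, and write $(z_1,\dots,z_h)$ for the image of $z$. For each $\xi\in\mathbb F_m$, take as an array the $\mathbb F_2$-linear functional
$$z\longmapsto\operatorname{Tr}\Big(\sum_{j=1}^hz_j\xi^{2j-1}\Big).$$
The Weil–Carlitz–Uchiyama bound states that a polynomial $f$ of odd degree over $\mathbb F_m$ satisfies $|\sum_\xi(-1)^{\operatorname{Tr}f(\xi)}|\le(\deg f-1)\sqrt m$ (Carlitz and Uchiyama, 1957). Every $z\in Z$ therefore has bias at most $2(h-1)/\sqrt m$. Finally, $h-1\le(r-1)/\log_2m\le\ln|Z|/\ln m$. ∎

Let $N\le M^3+3M|\Sigma|^2+d$ be the total number of genes and candidates. We apply Lemma 4 to the set $Z$ of all nonzero sums of at most $d+1$ of their vectors. Thus $|Z|\le N^{d+1}$, and the dataset is constructed in time polynomial in $M$, $|\Sigma|$ and $m$.

**LEMMA 5.** *Suppose every $z\in Z$ has bias at most $\varepsilon$, where $\varepsilon^2\le1/6$. If the game has value at least $\beta$, then $\mathrm{OPT}\ge\beta n/2$. If its value is 1, the dataset is exact. If its value is at most $\delta$, where $\delta>0$, then*
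$$\mathrm{OPT}\le n\big((2d+1)\delta^{1/3}+2^{d+1}\varepsilon^2\big).$$

*Proof.* Consider $r\le d+1$ genes or candidates with linearly independent vectors. Every nonconstant Fourier coefficient of their joint empirical distribution has absolute value at most $\varepsilon$. Relative entropy is at most chi-square divergence, so Parseval's identity bounds the relative entropy of this distribution from uniform by $(2^r-1)\varepsilon^2$.

Taking $r=1$, every gene has entropy at least $\ln2-\varepsilon^2\ge1/2$. An explained gene is a function of its parents, so its score equals its entropy.

If the vector of $X$ is outside the span of $P$, let $P'\subseteq P$ be a basis of that span. Then $I(X;P)=I(X;P')$. Mutual information is at most the relative entropy of the joint distribution from any product distribution. Using the uniform distribution gives $I(X;P')\le2^{d+1}\varepsilon^2$.

All scores are below 1, so the claims follow from Lemma 3 and its proof. ∎

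### Lower bounds

For parts (a) and (b), we use the compressed parallel repetition of Dinur (2016).

**LEMMA 6.** *For every $\gamma>0$ there is $c\in(0,1]$ with the following property. Given a 3-CNF formula with $\nu$ clauses and an integer $1\le\ell\le\nu$, put $\Lambda=\ln(e\nu/\ell)$. In time $e^{O(\ell\Lambda)}$ one can construct a game with at least $3^\ell$ edges. Its value is 1 if the formula is satisfiable, and at most $2^{1-c\ell}$ if every assignment violates at least $\gamma\nu$ clauses.*

*Proof.* Start with the game that has an edge for each of the $3\nu$ occurrences of a variable in a clause. A clause is labelled by a satisfying assignment to its variables, a variable is labelled by a bit, and edges check consistency. The value is 1 in the first case and at most $1-\gamma/3$ in the second.

In the second case, the theorem of Raz (1998) bounds the value of the $\ell$-fold parallel repetition by $2^{-c\ell}$. Here $c>0$ depends only on $\gamma$, since the alphabet is bounded, and we may take $c\le1$.

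Form a weighted game whose vertices are sets of at most $\ell$ original vertices from one side. A label assigns an original label to each member of the set, so the alphabet has size at most $8^\ell$. Each multiset of $\ell$ original edges gives one edge, which joins its two endpoint sets and checks all its constraints. The weight of this edge is the probability of obtaining the multiset in $\ell$ independent uniform draws.

Satisfiability is preserved. Moreover, any labelling yields a strategy for the parallel repetition with the same success probability. The number $W$ of weighted edges satisfies
$$3^\ell\le W=\binom{3\nu+\ell-1}{\ell}\le(4e\nu/\ell)^\ell.$$

Replace each edge of weight $w$ by $\lfloor2Ww\rfloor$ parallel edges, and delete isolated vertices. Between $W$ and $2W$ edges remain. The relative weight of each constraint, and hence the value, at most doubles. ∎

*Proof of Theorem 3.* In each reduction, positive instances give exact datasets. An approximation guarantee on exact datasets alone thus suffices to distinguish the two cases: run the algorithm within its time bound and evaluate its output.

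For (a) and (b), apply our construction to the game of Lemma 6, using Lemma 4(ii) with
$$m=2^{\lfloor c\ell/3\rfloor}.$$
For large $\ell$, we have $\ln|Z|=O(\ell\Lambda)$ and $\ln m=\Theta(\ell)$. Hence $\varepsilon^2=O(\Lambda^2/m)$. Also $(2^{1-c\ell})^{1/3}\le2/m$ and $k\ge3^\ell\ge m^2$. Whenever $\Lambda^2/m\to0$, Lemma 5 gives
$$\mathrm{OPT}\ge n/2\qquad\text{versus}\qquad\mathrm{OPT}=O(n\Lambda^2/m).\tag{8}$$
Constructing the dataset and running a given polynomial-time algorithm on it takes time $e^{O(\ell\Lambda)}$.

(a) Take $\gamma$ from Gap-ETH, and let $\ell=\lceil\sigma\nu\rceil$ for a constant $\sigma>0$. Since $\sigma\ln(e/\sigma)\to0$ as $\sigma\to0$, we can choose $\sigma$ so that the total time is $O(2^{\gamma\nu})$. Now $\Lambda$ is bounded and $m\to\infty$. The gap in (8) is therefore $\Omega(m)$, and an algorithm with ratio $o(m)$ would contradict Gap-ETH.

(b) By the PCP theorem (Arora *et al.*, 1998), distinguishing the two kinds of formula in Lemma 6 is NP-hard for some $\gamma>0$. Choose a constant $a>2/\eta$ and set $\ell=\lceil(\ln\nu)^a\rceil$. The total time is quasi-polynomial, and
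$$\Lambda^2=O((\ln m)^{2/a})=o((\ln m)^\eta).$$
The gap in (8) thus exceeds $m/(\ln m)^\eta$ for large $\nu$.

(c) Dinur and Steurer (2014, Corollary 1.4) prove that, for every constant $a>0$, it is NP-hard to distinguish value 1 from value at most $(\log\nu)^{-a}$ in games of size $\nu$ with alphabet size at most $\nu$. Take $a=3b$ and repeat every edge $\nu$ times. Then $|\Sigma|\le M$, $N\le k^3$ and $\ln k=\Theta(\ln\nu)$.

Use Lemma 4(i) with $m=\kappa\lceil\log_2k\rceil^b$. This gives $\varepsilon^2\le C_d/T$, where $C_d$ depends only on $d$. Since $T\ge\kappa\ge1/c_d$, we have $\varepsilon^2\le1/6$ if $c_d$ is small enough. For large $\nu$, the cube root of the soundness is $(\log\nu)^{-b}\le1/T$.

Lemma 5 now separates $\mathrm{OPT}\ge n/2$ from $\mathrm{OPT}\le C'_dn/T$, with $C'_d$ depending only on $d$. Choose $c_d<1/(2C'_d)$. Finally, $T\ge m^{1-1/b}$, so taking $b>1/\eta$ proves the last assertion. ∎

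### Two parents

For $d=2$ we rely on the Unique Games Theorem, announced in a recent preprint (OpenAI, 2026; see Xie, 2026, Section 8.3.1, for this formulation). It states that for all fixed $\zeta,\delta\in(0,1/2)$ there is a fixed alphabet $\mathbb F_2^s$ over which it is NP-hard to distinguish bipartite translation games of value at least $1-\zeta$ from those of value at most $\delta$. Edge weights, if present, can be rounded to multiplicities with an arbitrarily small constant change in value. None of the preceding results uses this theorem.

**THEOREM 4.** *Let $d=2$ and consider binary, not necessarily exact, datasets. The Unique Games Theorem implies the following.*

*(a) There is $c_2>0$ such that, for every fixed integer $\kappa\ge1/c_2$, ratio $c_2T$ is NP-hard when $m=\kappa\lceil\log_2k\rceil$.*

*(b) For every $\eta>0$, no polynomial-time algorithm has ratio $m^{1-\eta}$ unless $\mathrm{NP}\subseteq\mathrm{QP}$.*

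*Proof.* (a) Take $\zeta=1/4$ and $\delta=(3\kappa)^{-3}$, and repeat all edges equally until $M\ge|\Sigma|$. Then $N\le k^3$ and $\kappa\le T\le3\kappa$. For large $\kappa$, Lemmas 4(i) and 5 separate $\mathrm{OPT}\ge3n/8$ from $\mathrm{OPT}=O(n/T)$, with an absolute implicit constant.

(b) Take $\delta=1/64$, and repeat a game of size $\nu$ in parallel $\ell=3\lceil\log_2\nu\rceil$ times. The result is a translation game of quasi-polynomial size. In the positive case its value is at least $(1-\zeta)^\ell$.

Translation games are projection games, and the $\ell$-fold repetition of a projection game of value at most $\delta$ has value at most $(4\delta)^{\ell/4}$ (Dinur and Steurer, 2014, Corollary 1.3). In the negative case the value is therefore at most $2^{-\ell}$.

Set $m=2^{\ell/3}$. Since $\ln N=O(\ell^2)$, Lemma 4(i) gives $\varepsilon^2=O(\ell^2/m)$. Lemma 5 yields a gap of $\Omega((1-\zeta)^\ell m/\ell^2)$. For sufficiently small $\zeta$, this exceeds $m^{1-\eta}$ for all large $\nu$. ∎

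### Candidates that are also genes

One may require $\mathcal C\subseteq\mathcal X$ and forbid a gene to be its own parent. Neither convention changes the orders of the ratios in Theorems 1, 3 and 4.

For the upper bound, give $P$ score zero for $X$ when $X\in P$. Inequality (1) still holds. Retain each candidate independently with probability $1/2$, and count only genes that are not retained candidates. Each gene survives together with its optimal parents with probability at least $2^{-d-1}$. Thus some subinstance with disjoint genes and candidates has optimum at least $2^{-d-1}\mathrm{OPT}$. The proof of Theorem 1, applied to that subinstance, supplies the required family.

For the lower bounds, replicate each original gene $m|\mathcal C|$ times and add the candidates as genes. Their total score is at most $1/m$ times the new number of genes, which is absorbed in the estimates above. Exactness then refers to the original genes.

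## DISCUSSION

We have shown that, for fixed $d\ge3$ and under Gap-ETH, the best approximation ratio for Best Regulator Set with the mutual information score is linear in the number of arrays. The lower bound needs neither noise nor hidden variables. The data can be explained perfectly, and an efficient algorithm may still recover only an $O(1/m)$ fraction of the score.

Earlier guarantees for objectives of this form restrict the interactions between regulators. Pe'er *et al.* (2002) assume $\alpha$-modularity. Work on dictionary selection uses incoherence or the submodularity ratio (Krause and Cevher, 2010; Das and Kempe, 2011), and work on two-stage maximization assumes submodular local scores (Balkanski *et al.*, 2016; Stan *et al.*, 2017). We know of no earlier guarantee for arbitrary discrete data that depends only on $m$, $d$ and $q$.

On the negative side, parity gadgets are familiar in structure learning (Dasgupta, 1999), and general two-variable constraint problems are ETH-hard to approximate within a factor almost linear in the number of variables (Dinur and Manurangsi, 2018). Those results do not relate the gap to the number of samples. Our reduction does so because the label vectors cancel, allowing every satisfying pair of labels to determine the *same* gene exactly.

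Several questions remain. First, our bounds are asymptotic. Their constants contain $q^{d+1}$ and give no useful numerical guarantee for the 358 arrays analysed by Pe'er *et al.* Second, our hard instances have more regulators than arrays, and the optimal joint dependence on $k$ and $m$ remains open when $k<m$. Third, in the polylogarithmic range of Theorem 3(c), the bounds differ by a factor of order $\ln T$. Finally, we have not excluded ratio $o(m)$ for two parents.
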